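\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\rr}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{{\cal M}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{{\rm diag}}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Feasibility versus Near Optimality of Aggregated Mean-Variance Controls with Two Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Yin, Wang, and Zhang obtained a nearly optimal control for a two-time-scale mean-variance problem from an aggregated limit problem. That control meets the constraint $Ex(T)=z$ only up to $O(\e)$. We show that the defect is inherent in aggregation. We take time-independent coefficients with nonzero excess returns, and let the controller know $\e$, the fast generator, and the entire past.

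Suppose that every class has at least two states and that the initial class can be left. If a control satisfies the constraint for all slow generators with a given aggregate, then for generic data its excess variance stays bounded away from zero. For two classes and an irreversible switch, we determine the price of accuracy. With tolerance $\e^s$ in the constraint and $n<s<n+1$, the least variance converges to an explicit number $V_n$. Here $V_0$ is the efficient variance of the limit problem, and generically $V_0<V_1<V_2<\cdots$. In the same two-class model, near optimality with mean error $o(\e)$ generically requires as many linear statistics of the slow generator as there are states in the initial class, and that many suffice.

\bigskip
\noindent{\bf Key Words.} Mean-variance control, regime switching, two time scales, aggregation, lower bound, Doob transform.

\bigskip
\noindent{\bf Brief Title.} Feasibility versus Near Optimality
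\end{abstract}

\section{Introduction}

This paper asks how accurately a control built from an aggregated model can satisfy the constraint of a mean-variance problem. The problem is to minimize the variance of a terminal value $x(T)$ subject to $Ex(T)=z$. Its coefficients are driven by a Markov chain with generator $\wdt Q/\e+\wdh Q$. Merging each irreducible class of $\wdt Q$ into one state replaces $\wdh Q$ by a much smaller generator $\bar Q$. Yang, Yin, Wang, and Zhang \cite{YYWZ} used the aggregated problem to design a control, and showed that it is nearly optimal for the unconstrained problem obtained by introducing a Lagrange multiplier.

Their control need not be feasible for the original problem, since its mean is only $z+O(\e)$. The equality is part of the model in the applications of \cite{YYWZ,YYWZ2}. There $z$ is a designated platoon length or bandwidth, and errors in both directions are harmful. One would expect that a small correction, perhaps learned from the rapidly switching path, could restore feasibility at a small cost. We prove that this is generally false when $\wdh Q$ is known only through $\bar Q$.

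Mean-variance analysis goes back to Markowitz \cite{Mark}. The continuous-time problem was solved by linear-quadratic methods in \cite{ZL}, and with regime switching in \cite{ZY}. Controls based on aggregated chains were developed in \cite{YZ,ZhY,LYZ}, and constrained Markov decision problems under singular perturbations were studied in \cite{AG}. Higher-order expansions can be found in \cite{YZ} and, for recent pricing applications, in \cite{Cot}. These works give convergence and approximation results for a specified generator. We know of no earlier lower bound that applies to all controls built from the aggregate.

We work with recurrent classes, time-independent coefficients, and nonzero excess returns. The nominal slow generator is an interior point of its parameter set. There are three main results.
\begin{enumerate}
\item Let every class have at least two states, and let the initial class have a positive exit rate. A control that is feasible for all nearby $\wdh Q$ with aggregate $\bar Q$ must also have mean $z$ {\em conditionally on never leaving the initial class}. This costs an explicit amount of variance in the limit, and the amount is positive for generic data (Theorem \ref{t:rigid}).
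\item Let there be two classes, the first having $m_1\ge2$ states and the second being absorbing. Then the limiting variance is a step function of the exponent $s$ in the tolerance $\e^s$, and we compute every step (Theorem \ref{t:stair}). Generically it jumps at every positive integer (Theorem \ref{t:strict}). Thus improving the mean error of \cite{YYWZ} from $O(\e)$ to $o(\e)$ already destroys near optimality.
\item In the same two-class model, and for generic data, no other linear reduction to fewer than $m_1$ numbers does better (Theorem \ref{t:count}). The $m_1$ exit rates do suffice for a control that is both feasible and nearly optimal (Theorem \ref{t:pos}).
\end{enumerate}

The mechanism is a mixture identity. Suitable Doob transforms change $\wdh Q$ and leave $\bar Q$ unchanged. An average of two of them, however, can be a chain with a different aggregated exit rate. A control that is accurate for all systems with the given aggregate must therefore be insensitive to the very rate on which it was built.

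Several tools are borrowed. The numbers $V_n$ are control analogues of the Bhattacharyya bounds \cite{Bha}; see \cite{DS} for bias-variance inequalities and \cite{He} for their use in data-driven control. Theorem \ref{t:rigid} is a completeness argument, related to completeness of transition counts for discrete-time chains \cite{Pal}. The functional $\Lambda_A$ used in its proof is that of Donsker and Varadhan \cite{DV}.

Section \ref{s:form} specifies the model and the information available to the controller. Section \ref{s:prelim} collects averaging and duality estimates. Section \ref{s:main} contains the lower bounds and the matching constructions. Section \ref{s:rem} discusses their scope.

\section{Formulation}\label{s:form}

Let $\M=\M_1\cup\cdots\cup\M_l$, with $|\M_k|=m_k$ and $|\M|=m$. Let $\wdt Q=\diag(\wdt Q^1,\ldots,\wdt Q^l)$, where $\wdt Q^k$ is an irreducible generator with stationary row vector $\mu^k$. Put
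\[
\wdt\mu=\diag(\mu^1,\ldots,\mu^l),\qquad \wdt\one=\diag(\one_{m_1},\ldots,\one_{m_l}).
\]
We write $\mu_i$ for the stationary weight of a state $i$ within its class, and $\bar\varphi=\wdt\mu\varphi$ for the class averages of a function $\varphi$ on $\M$.

The chain $\al$ has generator $Q^\e=\wdt Q/\e+\wdh Q$ and starts at a fixed state $i_0\in\M_1$. The {\em aggregate} of $\wdh Q$ is $\bar Q=\wdt\mu\wdh Q\wdt\one$. Denote by $\bar\al(t)$ the class containing $\al(t)$, and by $\tau$ the minimum of $T$ and the first exit time from $\M_1$. With a Brownian motion $w$ independent of $\al$, the state satisfies
\begin{equation}\label{x}
dx=[r(\al)x+B(\al)u]\,dt+u'\sigma(\al)\,dw,\qquad x(0)=\hat x.
\end{equation}
Throughout, we assume that
\[
a(i)=\sigma(i)\sigma'(i)\ \hbox{is positive definite},\qquad \rho(i)=B(i)a(i)^{-1}B'(i)>0\quad(i\in\M).
\]

Fix $\bar Q$. A pair $(i,j)$ of distinct states is {\em allowed} if both lie in one class, or if $i\in\M_k$, $j\in\M_{k'}$, and $\bar q_{kk'}>0$. Let $\cal G$ be the set of generators whose off-diagonal entries are positive exactly on the allowed pairs. Fix a nominal $\wdh Q_0\in\cal G$ with aggregate $\bar Q$, and a compact neighborhood $\cal N$ of $\wdh Q_0$ in $\cal G$, which may be arbitrarily small. The systems that aggregation cannot tell apart form the set
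\[
{\cal K}=\{\wdh Q\in{\cal N}:\ \wdt\mu\wdh Q\wdt\one=\bar Q\}.
\]
Expectation under $\wdt Q/\e+\wdh Q$ is denoted by $E_{\wdh Q}$, and $E=E_{\wdh Q_0}$.

A {\em control} is a progressively measurable functional $u$ of $(\al,w)$ with $E\int_0^T|u|^2dt<\infty$. As in \cite{ZY}, its values are unrestricted. It may be chosen with knowledge of $\e$, $\wdt Q$, and $\wdh Q_0$, but the same functional is used under every $\wdh Q$. Define
\begin{equation}\label{V}
V^\e(\delta)=\inf\Big\{E[x(T)-z]^2:\ \sup_{\wdh Q\in\cal K}|E_{\wdh Q}x(T)-z|\le\delta\Big\}.
\end{equation}
Any design rule that sees $\wdh Q$ only through its aggregate, and guarantees mean error at most $\delta$, produces a competitor in \eqref{V}.

Let $N_{ij}$ count the jumps from $i$ to $j$, and let $T_i$ be the time spent in $i$. For a complex matrix $Q$ that vanishes off the diagonal and the allowed pairs, set
\begin{equation}\label{W}
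W_Q(\al)=\prod_{i\ne j}Q_{ij}^{N_{ij}}\exp\Big(\sum_iQ_{ii}T_i\Big),\qquad 0^0=1 .
\end{equation}
For a generator, this is the density of the path with respect to the measure $\mathfrak m$ given by counting measure on allowed state sequences and Lebesgue measure on jump times. For fixed $\e$, the ratio of $W_Q$ to the nominal density is bounded by $K^{1+\sum N_{ij}}$, locally uniformly in $Q$. The number of jumps has all exponential moments. Hence $\int FW_Q\,d\mathfrak m$ converges absolutely and is entire in $Q$ whenever $EF^2<\infty$. In particular, the means in \eqref{V} exist. Moreover, $E[x(T)\mid\al]$ is the same function of the path $\al$ under every $\wdh Q\in\cal G$.

The {\em limit problem} is \eqref{x} with scalar coefficients $(r,B,\sigma)=(\bar r,\sqrt{\bar\rho},1)$, driven by a chain with generator $\bar Q$ started at $1$. It has the same Riccati equations as the limit problem in \cite{YYWZ}. Its expectation is denoted by $\bar E$, and $V_0$ is its least variance subject to $\bar Ex(T)=z$. A family of controls is {\em nearly optimal} if
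\[
Ex^\e(T)\to z\quad\hbox{and}\quad E[x^\e(T)-z]^2\to V_0\qquad(\e\to0).
\]
Lemma \ref{l:lower} and Theorem \ref{t:pos} show that $V_0$ is also the limit of the efficient variance when $\wdh Q$ is fully known.

\section{Preliminary Results}\label{s:prelim}

In what follows, $K$ and $\kappa$ are positive constants independent of $\e$. The first lemma is of a standard type; compare \cite{YZ}.

\begin{lem}\label{l:avg}
{\rm(a)} Uniformly for $t\in[0,T]$ and for matrices $U$ in a bounded set,
\[
\big\|e^{t(\wdt Q/\e+U)}-\wdt\one e^{t\wdt\mu U\wdt\one}\wdt\mu\big\|\le K(\e+e^{-\kappa t/\e}).
\]
{\rm(b)} The law of the class path $\bar\al$ converges in total variation to that of the limit chain.

\noindent{\rm(c)} If $Y$ is a bounded progressively measurable functional of the class path, then
\[
\sup_{t\le T}E\Big|\int_0^t[\varphi(\al(s))-\bar\varphi(\bar\al(s))]Y(s)\,ds\Big|^2\le K\sqrt\e .
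\]
\end{lem}

\para{Proof.}
(a) The matrices $e^{t\wdt Q}$ are stochastic, and $\|e^{t\wdt Q}-\wdt\one\wdt\mu\|\le Ke^{-\kappa t}$. Expand the exponential in its Dyson series in $U$, and replace the fast factors by $\wdt\one\wdt\mu$ one at a time. The error in the term of order $j\ge1$ is at most $K\e(j+1)\|U\|^jT^{j-1}/(j-1)!$. These errors are summable.

(b) The density of a class path is a product of exponentials of diagonal blocks of $Q^\e$ and of off-diagonal blocks of $\wdh Q$. By (a), applied to single blocks, it converges almost everywhere to the limit density. Scheff\'e's lemma gives the assertion.

(c) Let $\psi(s)$ be the integrand. Given the past at time $s-\sqrt\e$, a change of class before time $s$ has probability $O(\sqrt\e)$. Without such a change, $Y(s)$ is determined by that past. By (a), the conditional mean of $\psi(s)$ is therefore $O(\sqrt\e)$. Thus $E\psi(s)\psi(s')=O(\sqrt\e)$ for $|s-s'|\ge\sqrt\e$, and integration finishes the proof. \qed

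\medskip
For a bounded function $\zeta$ of the path $\al$, define
\[
P_t=E\big[e^{\int_t^T(2r-\rho)ds}\mid{\cal F}_t\big],\qquad
G^\zeta_t=E\big[\zeta e^{\int_t^T(r-\rho)ds}\mid{\cal F}_t\big],\qquad
\Gamma(\zeta,\zeta')=E\int_0^T\frac{\rho\,G^\zeta G^{\zeta'}}{P}\,dt,
\]
where ${\cal F}_t$ is the filtration of the chain. The process $P$ is bounded above and away from zero. The drifts of $P$ and $G^\zeta$ are $(\rho-2r)P$ and $(\rho-r)G^\zeta$. Applying It\^o's formula to $Px^2-2G^\zeta x$ gives the usual completion of the square (compare \cite{ZY,Lim}):
\begin{equation}\label{sq}
\begin{split}
E[x(T)^2-2\zeta x(T)]={}&P_0\hat x^2-2G_0^\zeta\hat x-\Gamma(\zeta,\zeta)\\
&+E\int_0^TP\,\big|\sigma'\big(u+a^{-1}B'(x-G^\zeta/P)\big)\big|^2dt .
\end{split}
\end{equation}
Localization is justified by $E\sup_tx(t)^2<\infty$. Taking $\hat x=0$ shows that $\Gamma(\zeta,\zeta)\le E\zeta^2$. Also $\Gamma$ is an inner product, because $G_t^\zeta\to\zeta$ almost surely as $t\uparrow T$. By \eqref{sq},
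\begin{equation}\label{D}
\begin{split}
D^\e(\xi)&:=\min_uE\big[(x(T)-z)^2-2\xi(x(T)-z)\big]\\
&=z^2+2zE\xi+P_0\hat x^2-2G_0^{z+\xi}\hat x-\Gamma(z+\xi,z+\xi).
\end{split}
\end{equation}
The corresponding objects of the limit problem carry bars.

Let $x^\xi$ attain $\bar D(\xi)$. Using $x^\xi$ as a competitor at $\xi+\xi'$ identifies the linear part of the quadratic function $\bar D$, so that
\begin{equation}\label{quad}
\bar D(\xi+\xi')=\bar D(\xi)-2\bar E[\xi'(x^\xi(T)-z)]-\bar\Gamma(\xi',\xi').
\end{equation}
Let $\gamma-z$ maximize $\bar D$ over the constants. Then $x^*=x^{\gamma-z}$ is the efficient state of the limit problem, and $\bar D(\gamma-z)=V_0$. Its conditional mean $y^*=\bar E[x^*\mid\bar\al]$ solves
\begin{equation}\label{ystar}
\dot y^*=\bar ry^*-\bar\rho\,(y^*-\gamma\bar H(t,\bar\al)),\qquad y^*(0)=\hat x,\qquad \bar H=\bar G^1/\bar P .
\end{equation}
Put $b(\xi)=\bar E[\xi(z-y^*(T))]$, so that $b(1)=0$.

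Let $\Xi$ be a finite-dimensional space of bounded functions of $\tau$ that contains the constants. Applying \eqref{quad} at the maximizer of $\bar D$ on $\Xi$, and then at $\gamma-z$, we obtain
\begin{equation}\label{VXi}
\begin{split}
V(\Xi)&:=\min\{\bar E[x(T)-z]^2:\ \bar E[\xi(x(T)-z)]=0\ \hbox{ for all }\xi\in\Xi\}\\
&=\max_{\xi\in\Xi}\bar D(\xi)=V_0+\max_{\xi\in\Xi}\{2b(\xi)-\bar\Gamma(\xi,\xi)\}.
\end{split}
\end{equation}

\begin{lem}\label{l:lower}
If $E[\xi(x^\e(T)-z)]\to0$ for every $\xi\in\Xi$, then $\liminf E[x^\e(T)-z]^2\ge V(\Xi)$.
\end{lem}

\para{Proof.}
By \eqref{D} and \eqref{VXi}, it suffices to show that $D^\e(\xi)\to\bar D(\xi)$. Let $\zeta=z+\xi$, $U=\diag(r-\rho)$, and $\psi^\e(t)=e^{(T-t)(Q^\e+U)}\one$. For $t\ge\tau$ we have $G_t^\zeta=\zeta(\tau)\psi^\e(t,\al(t))$. For $t<\tau$, $G_t^\zeta$ is the entry at $\al(t)$ of
\[
\zeta(T)e^{(T-t)M}\one+\int_t^T\zeta(s)e^{(s-t)M}C\psi^\e(s)\,ds .
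\]
Here $M$ is the $\M_1$ block of $Q^\e+U$, and $C$ contains the rates from $\M_1$ to its complement. Likewise, $P_t$ is an entry of $e^{(T-t)(Q^\e+\diag(2r-\rho))}\one$.

Regard $\bar P$ and $\bar G^\zeta$ as functionals of the class path. By Lemma \ref{l:avg}(a), for each $t<T$, both $P_t-\bar P_t$ and $G^\zeta_t-\bar G^\zeta_t$ tend to zero, boundedly and uniformly over paths. Part (c) replaces $\rho$ by $\bar\rho$ in $\Gamma$, and part (b) replaces $E$ by $\bar E$. \qed

\begin{lem}\label{l:source}
The feedback $u=-a^{-1}B'[x-\gamma\bar H(t,\bar\al)]$ of {\rm\cite{YYWZ}} is nearly optimal, and its mean error is $O(\e)$ uniformly on $\cal K$.
\end{lem}

\para{Proof.}
Solving the linear equation for $E[x\mid\al]$ gives
\[
E_{\wdh Q}x(T)=\hat x\psi^\e(0,i_0)+\gamma\int_0^T\big(e^{tQ^\e}[\rho\bar H(t)\psi^\e(t)]\big)(i_0)\,dt,
\]
where the product in brackets is taken state by state. By Lemma \ref{l:avg}(a), this equals $z+O(\e)$. In \eqref{sq} with $\zeta=\gamma$, the last term is $\gamma^2E\int_0^TP\rho(G^1/P-\bar H)^2dt$, which tends to zero. Finally, $D^\e(\gamma-z)\to V_0$. \qed

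\medskip
For the upper bounds we prescribe the conditional mean itself. Let $\cal H$ be the affine space of adapted, absolutely continuous functionals $y$ of the class path with $y(0)=\hat x$ and $\bar E\int_0^T\dot y^2dt<\infty$. Distances in $\cal H$ are measured by the $L^2$ norm of the derivative. Set
\[
J(y)=\bar E[y(T)-z]^2+\bar E\int_0^T\frac{\bar P}{\bar\rho}(\dot y-\bar ry)^2dt .
\]

\begin{lem}\label{l:steer}
{\rm(a)} $V(\Xi)=\min\{J(y):\ y\in{\cal H},\ \bar E[\xi(y(T)-z)]=0\hbox{ for all }\xi\in\Xi\}$.

\noindent{\rm(b)} Let $\bar y\in\cal H$ have a bounded derivative. Let $\ell(t)$ be zero or a finite sum of integrals of the type in Lemma \ref{l:avg}{\rm(c)}. There are controls, depending only on $\e$, $\bar y$, $\ell$, $\wdt\mu$, and the coefficients, such that
\[
E[x^\e(T)\mid\al]=\bar y(T)-\ell(T),\qquad E[x^\e(T)-z]^2\to J(\bar y).
\]
\end{lem}

\para{Proof.}
Given a control, put $y=E[x\mid\al]$ and $u^0=E[u\mid\al]$. Both are adapted, and $\dot y=ry+\rho\nu$ with $\nu=Bu^0/\rho$. Apply It\^o's formula to $P(x-y)^2$. Since $u-u^0$ has conditional mean zero,
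\[
E[x(T)-y(T)]^2=E\int_0^TP\Big(\big|\sigma'\big(u-u^0+a^{-1}B'(x-y)\big)\big|^2+|\sigma'u^0|^2\Big)dt .
\]
The Cauchy--Schwarz inequality gives $|\sigma'u^0|^2\ge\rho\nu^2$. Hence
\begin{equation}\label{cm}
E[x(T)-z]^2\ge E[y(T)-z]^2+E\int_0^TP\rho\nu^2dt .
\end{equation}
Conversely, take any square integrable $\nu$ adapted to the chain, and let $y$ solve $\dot y=ry+\rho\nu$, $y(0)=\hat x$. The control $u=a^{-1}B'(\nu+y-x)$ has $E[x\mid\al]=y$ and gives equality in \eqref{cm}. In the limit problem, this proves (a).

For (b), put $\bar\nu=(\dot{\bar y}-\bar r\bar y)/\bar\rho$, $\eta=\e^{1/4}$, and $\chi(t)=\min\{1,(T-t)/\eta\}$. Define
\[
R(t)=\int_0^t[(r-\bar r)\bar y+(\rho-\bar\rho)\bar\nu]\,ds,\qquad y=\bar y+\chi R-(1-\chi)\ell ,
\]
and use the control above with $\nu=(\dot y-ry)/\rho$. On $[0,T-\eta]$ we have $\nu=\bar\nu-rR/\rho$. On the remaining interval, $|\nu|\le K(1+(|R|+|\ell|)/\eta)$. By Lemma \ref{l:avg}(c),
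\[
E\int_0^T(\nu-\bar\nu)^2dt\le K(\sqrt\e+\eta+\sqrt\e/\eta)\to0,\qquad E\ell(T)^2\to0 .
\]
As in Lemma \ref{l:lower}, the right side of \eqref{cm} converges to $J(\bar y)$. \qed

\section{The Price of Feasibility}\label{s:main}

\subsection{General Aggregated Chains}

Write $q=-\bar q_{11}$, and let $z^\circ=\bar E[x^*(T)\mid\tau=T]$. For a matrix $A$ and a positive vector $h$, both indexed by $\M_1$, define
\[
A^h_{ij}=A_{ij}\frac{h_j}{h_i},\qquad \Lambda_A(h)=\mu^1A^h\one=\sum_{i\in\M_1}\mu_i\frac{(Ah)_i}{h_i}.
\]
Along a path in $\M_1$ from $i_0$ to $j$, the product in \eqref{W} telescopes:
\begin{equation}\label{tel}
W_{A^h}=W_A\,h_j/h_{i_0}.
\end{equation}

\begin{thm}\label{t:rigid}
Assume that $q>0$ and that $m_k\ge2$ for every $k$. For any $\e>0$, a control with $E_{\wdh Q}x(T)=z$ for all $\wdh Q\in\cal K$ satisfies $E[x(T)\mid\tau=T]=z$. Consequently,
\begin{equation}\label{gap}
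\liminf_{\e\to0}V^\e(0)\ge V_0+\frac{(z^\circ-z)^2}{e^{qT}-1}.
\end{equation}
If $z\ne\hat x$, then $z^\circ\ne z$ for Lebesgue almost every $(\bar r,\bar\rho)\in\rr^l\times(0,\infty)^l$.
\end{thm}

\para{Proof.}
Let $F=E[x(T)\mid\al]-z$ and $\Psi(Q)=\int FW_Q\,d\mathfrak m$. Let $\cal A$ be the affine space of complex matrices supported on the diagonal and the allowed pairs, with $Q\one=0$ and $\wdt\mu Q\wdt\one=\bar Q$. The entire function $\Psi$ vanishes on a relatively open set of real points of $\cal A$. It therefore vanishes on all of $\cal A$.

{\em Step 1: making the other classes absorbing.} Choose $j_k\in\M_k$ for every $k$, and $j_k'\in\M_k\setminus\{j_k\}$ for $k\ge2$. Given a matrix $A$ with $\mu^1A\one=-q$, define $Q$ as follows. Its $\M_1$ block is $A$. For $k\ge2$, $i\in\M_1$, and $k'\ne k$, put
\[
Q_{ij_k}=-(A\one)_i\frac{\bar q_{1k}}q,\qquad Q_{j_k'j_{k'}}=\frac{\bar q_{kk'}}{\mu_{j_k'}},\qquad Q_{j_k'j_k'}=\frac{\bar q_{kk}}{\mu_{j_k'}}.
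\]
All other entries are zero. Then $Q\in\cal A$. A path of nonzero weight either stays in $\M_1$, or jumps to some $j_k$ and stays there.

Let $S_j(A)$ be the integral of $FW_A$ over paths that stay in $\M_1$ and end at $j$. Let $X_j(A)$ be the sum over $k\ge2$ of $\bar q_{1k}/q$ times the integral of $FW_A$ over paths that leave $\M_1$ from $j$, enter $j_k$, and stay there. In the latter integral, $W_A$ is computed on the part of the path in $\M_1$. The row vectors $S(A)$ and $X(A)$ are entire functions of an unrestricted matrix $A$. The equation $\Psi(Q)=0$ reads
\[
[S(A)-X(A)A]\one=0\qquad\hbox{whenever }\mu^1A\one=-q .
\]
Applying this to $A^h$ and using \eqref{tel}, we get
\begin{equation}\label{level}
[S(A)-X(A)A]h=0\qquad\hbox{whenever }h>0\hbox{ and }\Lambda_A(h)=-q .
\end{equation}

{\em Step 2: removing the condition on $h$.} Let $A$ be real, with positive off-diagonal entries and $\Lambda_A(\one)<-q$. Every $h$ close to $\one$ has $\Lambda_A(h)<-q$. Since $m_1\ge2$, $\Lambda_A$ tends to $+\infty$ when one coordinate of $h$ tends to $0$ or to $\infty$ and the others are fixed. Thus $h$ is a convex combination of two vectors on the level set in \eqref{level}. The equation in \eqref{level} is linear in $h$, so it holds for all $h$ near $\one$. Hence $S(A)=X(A)A$ on an open set of real matrices, and then for all complex $A$.

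{\em Step 3: conclusion.} Paths counted by $S$ spend time $T$ in $\M_1$, so $S(A-\lambda I)=e^{-\lambda T}S(A)$. If $Av=\lambda v$, then
\[
S(A)v=e^{\lambda T}X(A-\lambda I)(A-\lambda I)v=0 .
\]
Thus $S$ vanishes on diagonalizable matrices, and by continuity everywhere. Taking for $A$ the nominal block gives $E[F;\tau=T]=S(A)\one=0$.

Now apply Lemma \ref{l:lower} to the span of $1$ and $\xi=I_{\{\tau=T\}}-p$, where $p=e^{-qT}$. We have $b(\xi)=p(z-z^\circ)$ and $\bar\Gamma(\xi,\xi)\le p(1-p)$. Maximizing over multiples of $\xi$ in \eqref{VXi} yields \eqref{gap}.

Finally, $z^\circ$ is real analytic in $(\bar r,\bar\rho)$. When $\bar r=0$ we have $\bar H=1$, and \eqref{ystar} gives
\begin{equation}\label{r0}
z-y^*(T)=(z-\hat x)\frac{Y-\bar EY}{1-\bar EY},\qquad Y=\exp\Big(-\int_0^T\bar\rho(\bar\al)\,dt\Big).
\end{equation}
If also $\bar\rho_1<\bar\rho_k$ for all $k\ge2$, then $Y$ is maximal exactly on $\{\tau=T\}$. Hence $z^\circ\ne z$ there, and a nonzero analytic function vanishes only on a null set. \qed

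\medskip
The obstruction comes from averaging the rates between classes. It disappears if the controller retains the rate from each state to each class.

\begin{thm}\label{t:pos}
There is a nearly optimal family of controls, depending on $\wdh Q_0$ only through $\wdh Q_0\wdt\one$, such that $E_{\wdh Q}x^\e(T)=z$ for all $\e$ and all $\wdh Q\in\cal G$ with $\wdh Q\wdt\one=\wdh Q_0\wdt\one$.
\end{thm}

\para{Proof.}
Let $\Theta(t,k,v)$ be the expectation of $y^*(T)$ in the limit problem when \eqref{ystar} and the chain are started from $(v,k)$ at time $t$. It is affine in $v$, solves the backward equation of $(\bar\al,y^*)$, and satisfies $\Theta(0,1,\hat x)=z$. Regard $y^*$ as a functional of the class path, and put
\[
\ell(t)=\int_0^t\sum_{k=1}^l\big[(\wdh Q_0\wdt\one)_{\al(s),k}-\bar q_{\bar\al(s),k}\big]\Theta(s,k,y^*(s))\,ds .
\]
Since $\wdt Q\wdt\one=0$, Dynkin's formula gives $E_{\wdh Q}[y^*(T)-\ell(T)]=z$ for all the stated $\wdh Q$. Apply Lemma \ref{l:steer}(b) with $\bar y=y^*$, noting that $J(y^*)=V_0$. \qed

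\subsection{An Irreversible Change of Regime}

Throughout this subsection,
\begin{equation}\label{irr}
l=2,\qquad m_1\ge2,\qquad \bar Q=\begin{pmatrix}-q&q\\0&0\end{pmatrix},\qquad q>0 .
\end{equation}
The class path is then determined by $\tau$. Let $A=\wdt Q^1/\e+\wdh A$ be the nominal $\M_1$ block, and let $\hat q_{ij}$ be the entries of $\wdh Q_0$. The vector of exit rates $c=-\wdh A\one$ is positive, and $\mu^1c=q$. Let $\iota=\al(\tau-)$ be the last state occupied in $\M_1$. For a nonconstant vector $g$ on $\M_1$, put
\[
{\cal E}(g)=-\sum_i\mu_ig_i(\wdt Q^1g)_i=\frac12\sum_{i\ne j}\mu_i\tilde q_{ij}(g_j-g_i)^2>0 .
\]

In the limit problem, the likelihood ratio of the exit rate $q+\theta$ to the rate $q$ is
\[
L_\theta=e^{-\theta\tau}\big(1+\theta q^{-1}I_{\{\tau<T\}}\big).
\]
Its Taylor coefficients of orders $0,\ldots,n$ span the space
\[
\Xi_n=\{\xi_\pi:\ \pi\hbox{ is a polynomial of degree at most }n\},\qquad \xi_\pi=\pi(\tau)-q^{-1}\pi'(\tau)I_{\{\tau<T\}}.
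\]
Define $V_n=V(\Xi_n)$. This is the least variance in the limit problem when the mean equals $z$ and its first $n$ derivatives with respect to $q$ vanish. Let $e_j=\xi_{\pi_j}$, with $\pi_j$ monic of degree $j$, be orthogonal for $\bar\Gamma$. By \eqref{VXi},
\begin{equation}\label{Vn}
V_n=V_0+\sum_{j=1}^n\frac{b(e_j)^2}{\bar\Gamma(e_j,e_j)} .
\end{equation}
Define also $V_\infty=\inf\{J(y):y\in{\cal H},\ y(T)=z\}$. It is finite, because the deterministic linear path $y^0$ from $\hat x$ to $z$ is a competitor.

\begin{thm}\label{t:stair}
Assume \eqref{irr}, and let $n\ge0$ be an integer.
\begin{itemize}
\item[{\rm(i)}] If $\delta_\e=o(\e^n)$, then $\liminf V^\e(\delta_\e)\ge V_n$.
\item[{\rm(ii)}] If $\delta_\e/\e^{n+1}\to\infty$, then $\limsup V^\e(\delta_\e)\le V_n$.
\item[{\rm(iii)}] $V_n\uparrow V_\infty$. If $\delta_\e=o(\e^n)$ for every $n$, and in particular if $\delta_\e=0$, then $V^\e(\delta_\e)\to V_\infty$.
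\end{itemize}
Thus $V^\e(\e^s)\to V_{\lfloor s\rfloor}$ for every noninteger $s>0$.
\end{thm}

\para{Proof.}
(i) Choose a nonconstant $g$ with $g_{i_0}=0$, and $\beta\in\{0,1\}$, such that
\begin{equation}\label{g}
\beta\wdt Q^1g=\one-c/q .
\end{equation}
If $c$ is constant, take $\beta=0$. Otherwise take $\beta=1$; the equation is solvable because $\mu^1(\one-c/q)=0$.

For a small real $v$, let $h=\one+\e vg$ and $\theta=q+\Lambda_A(h)$. Since $Ah=-c+v\wdt Q^1g+\e v\wdh Ag$, expansion gives
\begin{equation}\label{theta}
\theta=\e p_\e(v),\qquad p_\e(v)={\cal E}(g)v^2+d_0v+O(\e),
\end{equation}
uniformly for bounded $v$, with a constant $d_0$.

Replace the block $A$ by $A^h-\theta I$. Replace each rate $\hat q_{ij}$ from $\M_1$ to $\M_2$ by $\hat q_{ij}c_i^v/c_i$, where $c^v=\theta\one-A^h\one$. The rows still sum to zero, and $\mu^1c^v=\theta-\Lambda_A(h)=q$. Every entry changes by $O(v)$, uniformly in small $\e$. Hence the new slow generator belongs to $\cal K$ for $|v|\le v_0$, with $v_0>0$ independent of $\e$.

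By \eqref{tel}, its likelihood ratio is $e^{-\theta T}h_\iota$ on $\{\tau=T\}$, and $e^{-\theta\tau}h_\iota c^v_\iota/c_\iota$ on $\{\tau<T\}$. Moreover,
\[
h_ic_i^v=c_i+\theta-v(\wdt Q^1g)_i+\e v\big(\theta g_i-(\wdh Ag)_i\big).
\]
The likelihood ratio therefore equals $U_\theta+vZ_\theta$, where
\[
U_\theta=e^{-\theta\tau}\Big(1+\frac{\theta}{c_\iota}I_{\{\tau<T\}}\Big),\qquad
Z_\theta=e^{-\theta\tau}\Big(-\frac{(\wdt Q^1g)_\iota}{c_\iota}I_{\{\tau<T\}}+\e(Y_0+\theta Y_1)\Big).
\]
The random variables $Y_0,Y_1$ are bounded and do not depend on $v$ or $\theta$.

Consider competitors in \eqref{V} along a sequence $\e\to0$, and put $F=x^\e(T)-z$. We may assume that $EF^2$ is bounded. Treating $\theta$ as a free complex variable, write
\[
E[FU_\theta]=\sum_j\lambda_j\theta^j,\qquad E[FZ_\theta]=\sum_j\lambda_j'\theta^j .
\]
Cauchy's estimates give $|\lambda_j|+|\lambda_j'|\le K$. The constraint in \eqref{V} then implies
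\[
\sup_{|v|\le v_0}\Big|\sum_{j=0}^n\e^jp_\e(v)^j(\lambda_j+v\lambda_j')\Big|\le\delta_\e+K\e^{n+1}=o(\e^n).
\]
By \eqref{theta}, the functions $p_\e^j$ and $vp_\e^j$, $0\le j\le n$, converge uniformly to polynomials of the distinct degrees $0,1,\ldots,2n+1$. They are thus linearly independent, uniformly for small $\e$. It follows that $\e^j(|\lambda_j|+|\lambda_j'|)=o(\e^n)$, so $\lambda_j,\lambda_j'\to0$ for $j\le n$.

By \eqref{g}, $U_\theta+\beta\theta Z_\theta=L_\theta+O(\e)$ uniformly for $|\theta|\le1$. Comparing Taylor coefficients gives $E[F\xi]\to0$ for all $\xi\in\Xi_n$. Lemma \ref{l:lower} proves (i).

(ii) Let ${\cal H}_0={\cal H}-y^0$. Let $\cal D$ consist of those $Y\in{\cal H}_0$ that have a bounded derivative and satisfy $Y(T)=0$ on $\{\tau\le\eta\}$ for some $\eta>0$. This linear subspace is dense: truncate the derivative and multiply it by $I_{\{t\wedge\tau>\eta\}}$. A dense subspace meets every closed subspace of finite codimension densely.

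By Lemma \ref{l:steer}(a), we can therefore choose $\bar y\in y^0+\cal D$ with $J(\bar y)$ arbitrarily close to $V_n$ and with $f(\tau):=\bar y(T)-z$ orthogonal to $\Xi_n$. The function $f$ is bounded and vanishes on some interval $[0,\eta]$. Lemma \ref{l:steer}(b), with $\ell=0$, gives controls whose cost tends to $J(\bar y)$ and whose mean error is $E_{\wdh Q}f(\tau)$.

It remains to bound this error. Let $A=\wdt Q^1/\e+\wdh A$ and $c=-A\one$ now refer to any $\wdh Q\in\cal K$. Zero is a simple eigenvalue of $\wdt Q^1$, and its other eigenvalues have negative real parts. Perturbation of a simple eigenvalue \cite[Chapter II]{Kato} gives, uniformly on $\cal K$,
\[
e^{tA}=e^{-q_\e t}\Pi_\e+O(e^{-\kappa t/\e}),\qquad q_\e=q+O(\e),
\]
where $\Pi_\e$ is the bounded spectral projection for $-q_\e$. The density of $\tau$ on $(0,T)$ is $(e^{tA}c)_{i_0}$, and its mass at $T$ is $(e^{TA}\one)_{i_0}$. Also $\Pi_\e c=q_\e\Pi_\e\one$. Hence
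\[
E_{\wdh Q}f(\tau)=(\Pi_\e\one)_{i_0}\,\bar E[f(\tau)L_{q_\e-q}]+O(e^{-\kappa\eta/\e})=O(\e^{n+1}),
\]
by the orthogonality of $f(\tau)$ to $\Xi_n$. This proves (ii).

(iii) Clearly $V_n\le V_{n+1}\le V_\infty$. The minimizers for $V_n$ in Lemma \ref{l:steer}(a) are bounded in $\cal H$, so they have a weak cluster point $y$. It satisfies $J(y)\le\lim V_n$, and $y(T)-z$ is orthogonal to every $\Xi_n$.

The union of these spaces is dense in $L^2(\tau)$. Indeed, one can solve $\pi-\pi'/q=\varphi$ for any continuous $\varphi$ and any prescribed $\pi(T)$, and then approximate $\pi$ in $C^1$ by polynomials. Thus $y(T)=z$ and $\lim V_n=V_\infty$. The lower bound in (iii) now follows from (i).

For the upper bound, write $y=y^0+Y$, so that $Y(T)=0$. Let $\chi_\eta(t)=\min\{1,(T-t)/\eta\}$. Since $Y(t)^2\le(T-t)\int_t^T\dot Y^2ds$, we have $\chi_\eta Y\to Y$ in ${\cal H}_0$ as $\eta\to0$. For fixed $\eta$, truncate $\dot Y$ before multiplying by $\chi_\eta$. This approximates $y$ by elements $\bar y$ with bounded derivative and $\bar y(T)=z$. The corresponding controls of Lemma \ref{l:steer}(b) are exactly feasible under every $\wdh Q$. Hence $\limsup V^\e(0)\le V_\infty$. \qed

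\begin{thm}\label{t:strict}
Assume \eqref{irr}, and fix $T$ and $z\ne\hat x$. For Lebesgue almost every $(\bar r_1,\bar r_2,\bar\rho_1,\bar\rho_2,q)\in\rr^2\times(0,\infty)^3$, we have $V_0<V_1<V_2<\cdots$.
\end{thm}

\para{Proof.}
For $n\ge1$, $b(e_n)$ is real analytic in the five parameters. This is because it is obtained from integrals of analytic functions over compact intervals by algebraic operations with nonzero denominators. By \eqref{Vn}, it suffices to show that it is not identically zero.

Take $\bar r=0$. By \eqref{r0}, $b(e_n)$ is a nonzero multiple of ${\rm Cov}(e_n,Y)$, where $Y=e^{-\bar\rho_1\tau-\bar\rho_2(T-\tau)}$. At $\bar\rho_1=\bar\rho_2=\varrho$, the variable $Y$ is constant. Hence $\partial b(e_n)/\partial\bar\rho_1$ is there a nonzero multiple of ${\rm Cov}(e_n,\tau)$.

The martingale $\bar E[\xi_\pi\mid{\cal F}_t]$ equals $\pi(t)$ before the exit, and it jumps by $-\pi'(\tau)/q$ at the exit. At the chosen parameters, $\bar P_t=e^{-\varrho(T-t)}$. With $\omega(t)=e^{-qt}(1-e^{-\varrho(T-t)})$, the martingale isometry gives
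\begin{align*}
\bar\Gamma(\xi_\pi,\xi_\pi)&=(1-e^{-\varrho T})\pi(0)^2+\frac1q\int_0^T\pi'(t)^2\omega(t)\,dt,\\
{\rm Cov}(\xi_\pi,\tau)&=\frac1q\int_0^T\pi'(t)e^{-qt}\big(1-e^{-q(T-t)}\big)dt .
\end{align*}
Thus $\pi_n'$ is an orthogonal polynomial of degree $n-1$ for the weight $\omega$. Choose $q=2\varrho$. Then
\[
{\rm Cov}(e_n,\tau)=\frac1q\int_0^T\pi_n'\,\varphi\,\omega\,dt,\qquad \varphi(t)=1+e^{-\varrho(T-t)} .
\]
Subtract from $\varphi$ its interpolating polynomial at the $n-1$ zeros of $\pi_n'$ (zero if $n=1$). By orthogonality, the integral is unchanged. The remainder is $\pi_n'$ times a positive function, because $\varphi^{(n-1)}>0$. The integral is therefore positive. \qed

\begin{rem}{\rm
For an explicit example, take $r=0$, $\bar\rho_1\ne\bar\rho_2$, and $z\ne\hat x$. By \eqref{r0}, $y^*(T)$ is strictly monotone in $\tau$. The derivative of its mean with respect to the exit rate is then nonzero, so $V_1>V_0$.

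The price of exact feasibility can be an arbitrarily large factor. In this example $V_0=(z-\hat x)^2\bar EY/(1-\bar EY)$. Restricting the integral in $J$ to $\{\tau=T\}$, where $\bar P\ge e^{-(q+\bar\rho_1)T}$, gives
\[
V_\infty\ge \frac{e^{-(2q+\bar\rho_1)T}(z-\hat x)^2}{\bar\rho_1T}.
\]
Hence $V_\infty/V_0\to\infty$ as $\bar\rho_1\to0$ with the other parameters fixed.
}\end{rem}

Under \eqref{irr}, the aggregate keeps one linear statistic of $\wdh Q$, namely $q$. Theorem \ref{t:pos} uses $m_1$ of them, namely the entries of $c$. Our last result shows that this number cannot be reduced, however the statistics are chosen.

\begin{thm}\label{t:count}
Assume \eqref{irr} and $V_1>V_0$. Let $\cal R$ be any linear map, independent of $\e$, from $m\times m$ matrices to $\rr^{m_1-1}$. There are $\kappa_0>0$ and a set ${\cal K}'\subset\cal N$ of at most three generators, all with ${\cal R}\wdh Q={\cal R}\wdh Q_0$, such that every nearly optimal family of controls satisfies
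\[
\liminf_{\e\to0}\ \frac1\e\max_{\wdh Q\in{\cal K}'}|E_{\wdh Q}x^\e(T)-z|\ge\kappa_0 .
\]
\end{thm}

\para{Proof.}
Write $y^*(T)-z=f(\tau)$. By \eqref{ystar}, $f\in C^1[0,T]$. Put
\[
\Phi(\theta)=\bar E[f(\tau)L_\theta]=f(0)+\int_0^Tf'(t)e^{-(q+\theta)t}dt .
\]
Then $\Phi(0)=0$. By \eqref{Vn}, the hypothesis $V_1>V_0$ means that $\Phi'(0)\ne0$.

Compare a nearly optimal state $x^\e$ with the one given by Lemma \ref{l:steer}(b) for $\bar y=y^*$ and $\ell=0$. Lemma \ref{l:lower} applies to their midpoint, with $\Xi=\Xi_0$. By the parallelogram law, their terminal values are asymptotically equal in $L^2$. Hence
\begin{equation}\label{close}
E\big|E[x^\e(T)\mid\al]-z-f(\tau)\big|^2\to0 .
\end{equation}

Let $\cal T$ be the linear space of matrices with zero row sums supported on the diagonal and the allowed pairs. Let $q(\Delta)$ be the aggregated exit rate of $\Delta\in\cal T$; it is a nonzero linear functional.

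{\em Case 1: $q(\Delta)\ne0$ for some $\Delta\in\cal T$ with ${\cal R}\Delta=0$.} Scale $\Delta$ so that $\wdh Q_1=\wdh Q_0+\Delta\in\cal N$ and $\Phi(q(\Delta))\ne0$. By \eqref{W}, the second moment of the likelihood ratio of $\wdh Q_1$ is at most $\exp(T\max_i\sum_j\Delta_{ij}^2/\hat q_{ij})$, where the sum is over allowed pairs. This bound is independent of $\e$. By \eqref{close} and Lemma \ref{l:avg}(b), $E_{\wdh Q_1}x^\e(T)-z\to\Phi(q(\Delta))\ne0$. We take ${\cal K}'=\{\wdh Q_1\}$.

{\em Case 2: $q(\cdot)$ vanishes on ${\cal T}\cap\ker\cal R$.} Then $\cal R$ has rank at most $m_1-2$ on the kernel of $q(\cdot)$. For a vector $g$ on $\M_1$ with $g_{i_0}=0$, put $d_{ij}=g_j-g_i$ and define $\Delta(g)$ by
\[
\Delta_{ij}=\tilde q_{ij}d_{ij}\quad(i,j\in\M_1),\qquad
\Delta_{ij}=-\frac{(\wdt Q^1g)_i}{c_i}\,\hat q_{ij}\quad(i\in\M_1,\ j\in\M_2),
\]
with all other entries zero. This is a linear map from a space of dimension $m_1-1$ into the kernel of $q(\cdot)$ in $\cal T$. So ${\cal R}\Delta(g)=0$ for some nonconstant $g$. Scale $g$ so that $\wdh Q_\pm=\wdh Q_0\pm\Delta(g)\in\cal N$, and take ${\cal K}'=\{\wdh Q_0,\wdh Q_+,\wdh Q_-\}$.

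The diagonal of $\Delta(g)$ is zero. The two likelihood ratios are therefore
\[
L^\pm=Y^\pm\Big(1\mp\frac{(\wdt Q^1g)_\iota}{c_\iota}I_{\{\tau<T\}}\Big),\qquad
Y^\pm=\prod(1\pm\e\beta_{ij}d_{ij}),\qquad \beta_{ij}=\frac{\tilde q_{ij}}{\tilde q_{ij}+\e\hat q_{ij}} .
\]
The product runs over the jumps $i\to j$ within $\M_1$. Along these jumps $\sum d_{ij}=g_\iota$, so
\[
|\log Y^\pm|\le K\e(1+R),\qquad R=\sum(\e+1-\beta_{ij}).
\]
For $\e\le1$, the summands of $R$ lie in $[0,2]$. Its compensator has rate $\sum_{j\in\M_1\setminus\{i\}}(\tilde q_{ij}+\e\hat q_{ij}+\hat q_{ij})\le K$ in state $i$. Hence $Ee^R\le K$, and $Y^\pm-1=O(\e)$ in $L^2$. It follows that $L^++L^--2=O(\e)$ in $L^2$. Writing $E_\pm=E_{\wdh Q_\pm}$, we deduce from \eqref{close} that
\begin{equation}\label{second}
(E_++E_--2E)x^\e(T)=(E_++E_--2E)f(\tau)+o(\e).
\end{equation}

To evaluate the right side, let $h^\pm=e^{\pm\e g}$ entrywise. Multiplying the $(i,j)$ entry of the $\M_1$ block of $\wdt Q/\e+\wdh Q_\pm$ by $h^\pm_i/h^\pm_j$ gives a matrix $A+\e M^\pm$, where
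\[
M^\pm_{ij}=\mp\hat q_{ij}d_{ij}-\tfrac12\tilde q_{ij}d_{ij}^2+O(\e).
\]
Since $h^\pm_{i_0}=1$, we have $\PP_\pm(\tau>t)=(e^{t(A+\e M^\pm)}h^\pm)_{i_0}$ for $t<T$. The matrix $e^{tA}$ is substochastic, so Duhamel's formula and Lemma \ref{l:avg}(a) give, uniformly in $t$,
\begin{align*}
(\PP_++\PP_--2\PP)(\tau>t)&=\e\int_0^t\big(e^{sA}(M^++M^-)e^{(t-s)A}\one\big)_{i_0}ds+O(\e^2)\\
&=-2\e\,{\cal E}(g)\,te^{-qt}+o(\e).
\end{align*}
Integrating against $f'(t)$ shows that \eqref{second} equals $2\e{\cal E}(g)\Phi'(0)+o(\e)$. The assertion follows with $\kappa_0={\cal E}(g)|\Phi'(0)|/2$. \qed

\section{Further Remarks}\label{s:rem}

For an irreversible switch with $V_1>V_0$, the feedback of \cite{YYWZ} already has the best order of mean error available to a nearly optimal control built from the aggregate. The lower bounds allow arbitrary use of the observed path, so adaptation does not remove the obstruction.

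Two features of the formulation are essential. First, the constraint is an equality. Under the one-sided constraint $Ex(T)\ge z$, it suffices to aim at $z+K\e$ with the feedback of Lemma \ref{l:source}. Second, Theorem \ref{t:count} concerns linear statistics. A single nonlinear one, the multiplier tuned on the full model, also restores feasibility.

Some questions remain open. We have not identified the limit of $V^\e(\delta_\e)$ when $\delta_\e$ is a constant multiple of an integer power of $\e$. When the initial class can be re-entered, Theorem \ref{t:rigid} still applies to exact feasibility, but we do not know the tolerance at which the gap opens. Transient states of the fast generator have not been considered.

\end{document}
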